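# Rare Gaussian Clusters in a Uniform Background, and Planted Cliques, Are Hard Beyond Every Polylogarithmic Scale Under Circular Lattice Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian cluster of weight $\pi$ is hidden among $n$ observations, and the rest form a uniform background on a sphere of dimension $d=n^{o(1)}$. Once the separation is large compared with $\sqrt{\log n}$, exhaustive search recovers the cluster exactly from $\pi^{-1-o(1)}$ observations. We prove that polynomial-time algorithms need $\pi^{-2+o(1)}$ observations, which is tight, even when the separation exceeds every power of $\log n$. The assumption is the one behind fully homomorphic encryption, at a subexponential level: a Module-LWE key cannot be recovered from its bootstrapping key.

The same assumption implies that planted cliques of every polylogarithmic size are hard to detect in $G(n,1/2)$. Under a second assumption, involving sparse LWE, both results extend to separations and clique sizes $\exp((\log n)^{1-\varepsilon})$. The main tool is a recursion that encrypts the decryption errors of earlier ciphertexts in a locally readable form.

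## 1 Introduction

Gaussian mixtures are the basic model of clustering, but in many applications most observations belong to no cluster. In object detection, a few image patches show an object (the *positives*) and the others are clutter (the *negatives*). Liu and Barbu [1] modelled such data as a Gaussian mixture with a uniform background (GMMUB). Their algorithm finds the positives from pairwise distances. Its guarantee requires a separation of order $\sqrt d$, and is informative only for $n\gg\pi^{-2}$.

What happens when the cluster is rare and pairwise distances do not reveal it? For one cluster at separation $\Delta$, with observations normalized to a common length, there are three simple methods (Proposition 3). Averaging works if $\pi^2n\ge d$. Comparing pairs works if $\Delta\gg(d\log n)^{1/4}$. Exhaustive search needs only $\pi n\ge d$ and $\Delta\gg\sqrt{\log n}$.

Gaps of this kind are usually explained by the planted clique conjecture. That conjecture is itself a claim about a small cluster in a uniform background, so it nearly assumes the answer. We derive both hardness statements from the security of lattice encryption.

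The contributions are as follows.

- We show that for $\pi=n^{-\beta}$ with $\beta>1/2$, detecting the cluster is as hard as recovering a Module-LWE key from its bootstrapping key. This holds for separations up to $(\log n)^{c\log\log n/\log\log\log n}$. The exponent $1/2$ is sharp.
- We obtain the same reduction for planted cliques up to that size.
- If the key stays secret when a sparse-LWE switching key is also published, we extend both results to $\exp((\log n)^{1-\varepsilon})$.
- We construct a way to send a long key-dependent string to many receivers, each holding only $o(\log n)$ key bits, so that all of them decode correctly with probability $n^{-o(1)}$.

The reductions are unconditional, while the hardness conclusions depend on the assumptions. We do not reach cliques or separations of size $n^{\Omega(1)}$.

## 2 Related Work

Without a background, mixtures of identity-covariance Gaussians can be clustered in polynomial time at nearly optimal separation, given polynomially many samples [2, 3]. With an arbitrary background, list decoding estimates the mean to error $O_j(\pi^{-1/(2j)})$ in time $(d/\pi)^{O(j)}$, and there are statistical query lower bounds of similar form [4]. Dmitriev et al. [5] treat several clusters.

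Planted cliques [6] can be detected by exhaustive search above size $2\log_2 n$, but efficient algorithms are known only at size $\Omega(\sqrt n)$ [7]. Lower bounds are known for restricted classes of algorithms [8, 9]. Hardness of Gaussian submatrix detection has been derived from the conjecture [10, 11], and so has public-key encryption [12].

Lattice assumptions give hardness for other statistical problems, listed in Table 1. We know of no published reduction from such an assumption to planted clique in $G(n,1/2)$ above the statistical threshold, or to one isotropic cluster in a uniform background.

| Problem | Basis of hardness |
|---|---|
| Planted clique [8, 9] | restricted algorithms only |
| Gaussian submatrix [10, 11] | planted clique conjecture |
| Mixtures of many thin Gaussians [13, 14] | worst-case lattice problems, LWE |
| Sparse noisy linear equations [15] | LWE, LPN |
| Perceptron, number partitioning [16] | worst-case lattice problems |
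| **One isotropic cluster; planted clique (here)** | **circular Module-LWE** |

*Table 1: Evidence of hardness for related problems.*

Several ingredients are borrowed. Lemma 1 is Gentry's bootstrapping [17], carried out with GSW ciphertexts and branching programs [18–20]. Lemma 2 is the sanitization of Ducas and Stehlé [21]. Slot packing is due to Smart and Vercauteren [22]. Lemma 3 is the data structure of Kedlaya and Umans [23], which Lin, Mook and Wichs [24] combined with Ring-LWE for private information retrieval. Switching to ciphertexts with short decryption hints (Lemma 5) follows [25, 26]. The map from bits to Gaussians follows [10, 11].

Our additions are the recursive encryption of error tables, the erasure of wrong decodings, and the use of the background to absorb the remaining discrepancy.

## 3 Formulation and Algorithm

We consider
$$\mathbf y_j=\xi_j\boldsymbol\mu+\mathbf g_j,\qquad \mathbf x_j=\sqrt d\,\mathbf y_j/\|\mathbf y_j\|,\qquad j=1,\dots,n,\tag{1}$$
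where $\xi_j\sim\mathrm{Bernoulli}(\pi)$ and $\mathbf g_j\sim\mathcal N(0,I_d)$ are independent, and $\|\boldsymbol\mu\|=\Delta$. The negative $\mathbf x_j$ are uniform on the sphere.

This is the one-cluster model of [1] after normalizing the observations. Normalization matters: if the background is uniform in a ball, the norms carry information, and we claim no hardness for that case. Our lower bounds hold even for algorithms that see the $\mathbf y_j$.

*Detection* means distinguishing (1), with $\boldsymbol\mu$ in a uniformly random direction, from $\boldsymbol\mu=0$. The *advantage* of a test is the absolute difference of its two acceptance probabilities.

### 3.1 The Encryption Scheme

Fix $\gamma\in(0,1/4]$. Let $m$ be the largest power of two with $m\log^2m\le\log n$, and put
$$k=\lceil m^\gamma\rceil,\qquad L=2\lceil m^{\gamma/2}\rceil .$$
Let $q$ be the product of the $L$ smallest primes congruent to $1$ modulo $2m$. These primes are $m^{O(1)}$, by Linnik's theorem applied to the classes $1+2mj$ modulo $2m^2$.

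Let $R=\mathbb Z[X]/(X^m+1)$ and $R_q=R/qR$. A *slot* is a pair $\sigma=(p,\zeta)$ with $p\mid q$ prime and $\zeta^m=-1$ in $\mathbb F_p$. Write $z^\sigma=z(\zeta)\bmod p$. There are $mL$ slots, and $z\mapsto(z^\sigma)_\sigma$ is a ring isomorphism from $R_q$ onto a product of fields.

The key is $s\in R_q^k$. The binary digits of its coefficients are the *key bits* $s_{[1]},\dots,s_{[b]}$. A pair $(a,y)\in R_q^k\times R_q$ *encrypts* $z\in R_q$ with error $e\in R$ if $y=\langle a,s\rangle+z+e$. In that case
$$z^\sigma=y^\sigma-\langle a^\sigma,s^\sigma\rangle-e^\sigma.\tag{2}$$
The size of an error is its largest coefficient in absolute value. A *bit ciphertext* for $\omega\in\{0,1\}$ encrypts $\omega\lfloor q/2\rfloor$ with error less than $q/8$.

We use two kinds of public data. All errors in them have size at most $B_0=m^4$.

**Bootstrapping key.** For each key bit $\omega$, each $0\le h<\lceil\log_2q\rceil$ and each $v\in\{1,s_1,\dots,s_k\}$, it contains an encryption of $2^h\omega v$. It comes with an oracle for independent encryptions of $0$ with uniform $a$.

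**Switching key.** Let $t=\lceil m^{1-2\gamma}\rceil$, $q'=4^t$ and $S=m^{10}$. It contains a matrix $A\in\{0,1\}^{2^t\times S}$ with $t$ ones in each row. For $i\le2^t$, $j\le b$ and $0\le h<2t$, it contains
$$\mathbf c_{ijh}=A\rho_{ijh}+\mathbf e_{ijh}+2^hs_{[j]}\mathbf u_i\pmod{q'}.$$
Here $\rho_{ijh}\in\mathbb Z_{q'}^S$, $\mathbf e_{ijh}$ is an error, and $\mathbf u_i$ is the $i$th unit vector. It also contains bit ciphertexts for the binary digits of every $\rho_{ijh}$.

A *circuit for* a value is a Boolean circuit of size $n^{O(1)}$ that maps the key bits to that value. The reduction can hold such a circuit without knowing the value.

### 3.2 Sending a String to Many Receivers

Given a circuit for $z\in R_q$, the procedure $\mathrm{Enc}$ of Lemma 2 encrypts $z$. Its error is exactly zero with probability $\alpha=n^{-o(1)}$. When that happens, (2) lets the holder of the short string $s^\sigma$ read slot $\sigma$.

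One ciphertext serves only $mL<\log^2n$ receivers. Many ciphertexts are too unlikely to be error-free together, so we send their errors in further ciphertexts. A receiver cannot afford the key slots needed to read a whole error. We therefore send the table $\mathrm{Tab}(e)$ of Lemma 3. It has far fewer than $mL$ bits, and a few of its bits determine any given $e^\sigma$.

Call half of the slots *data slots* and the others *check slots*. Once and for all, each receiver $i\le K$ draws $\lceil\log_2K\rceil$ independent uniform check slots.

> **Algorithm 1: Send**
>
> **Input:** a circuit for $z\in\{0,1\}^K$.
>
> 1. If a switching key is used, apply Lemma 5 and replace $z$ by the resulting hint.
> 2. While $z$ has more than $mL/2$ bits:
>    - Cut $z$ into blocks of $mL$ bits, padding with zeros.
>    - Regard each block as the slots of an element of $R_q$, and apply $\mathrm{Enc}$.
>    - Replace $z$ by the concatenated tables $\mathrm{Tab}(e)$ of the resulting errors.
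> 3. Place $z$ in the data slots and zero in all other slots, and apply $\mathrm{Enc}$. Call this ciphertext the *root*.
>
> **Output:** the transcript $\tau$ of all ciphertexts.

The strings $z$ are handled only through circuits. This is possible because $e=y-\langle a,s\rangle-z$ is computable from the key.

Receiver $i$ applies (2) to the root as though its error were zero. If one of its check slots gives a nonzero value, it outputs $\perp$. Otherwise it works back through the levels, reading only the bits needed for $z_i$. Any decoded value that should be a bit and is not one is treated as $0$.

This uses $s^\sigma$ for $\sigma$ in a fixed set $\Sigma_i$. Let $v_i$ encode these key slots, and let $D_i(\tau,v)$ be the receiver's output when it uses a guess $v$ for $v_i$.

### 3.3 Generating an Observation

We will show that $m$ bits suffice for $v_i$. A *label* is a pair $(i,v)\in\{1,\dots,K\}\times\{0,1\}^m$, and it is *true* if $v=v_i$. A set $T$ of labelled columns is *admissible* if its labels are true and distinct.

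> **Algorithm 2: One Observation**
>
> **Input:** columns $j=1,\dots,w$ with labels $(i(j),v(j))$, where $w\le n^{O(1)}$; a circuit for an admissible set $T$; a weight $\pi\le\alpha/2$.
>
> 1. With probability $1-\pi/\alpha$, output a uniform $x\in\{0,1\}^w$ and stop.
> 2. Draw a uniform $f\in\{0,1\}^w$. Define $z_{i(j)}=f_j\oplus1$ for $j\in T$, and let the other bits of $z$ be $0$.
> 3. Run Algorithm 1 on a circuit for $z$.
> 4. Output $x_j=f_j\oplus D_{i(j)}(\tau,v(j))$. Use a fresh uniform bit wherever the decoder returns $\perp$.

## 4 Main Results

### 4.1 Notations

- $n,d,\pi,\Delta$: sample size, dimension, cluster weight and separation.
- $K$: the number of receivers, and also the clique size.
- $U$: the uniform law on bit strings. $U_T$: the same law conditioned on ones throughout $T$.
- $\Lambda_1=(\log n)^{c\log\log n/\log\log\log n}$, where $c=c(\gamma)>0$ is a small constant.
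- $\Lambda_2=\exp((\log n)^{1-3\gamma})$.
- $\Lambda$: equal to $\Lambda_1$ if only the bootstrapping key is given, and to $\Lambda_2$ if both keys are given.

Throughout, $n$ is large and constants may depend on $\gamma$. The parameters are efficiently computable from $n$, and real numbers are handled to polynomially many bits. We often use $\log n=\Theta(m\log^2m)$, which gives $e^{O(m\log m)}=n^{o(1)}$.

### 4.2 Assumptions

For the assumptions, take $s$, the $\rho_{ijh}$ and the rows of $A$ uniformly at random. Take the errors to be discrete Gaussians of width $m^2$, truncated at $B_0$. The reductions themselves work for every key and all errors of size at most $B_0$.

**A1: Circular Security of Module-LWE.** No algorithm running in time $\exp(O(m\log^2m))$ recovers $s$ from the bootstrapping key with probability at least $1/2$ for all large powers of two $m$.

**A2: Circular Security with a Sparse Switching Key.** The same holds when the switching key is also given.

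A1 is a subexponential, key-recovery form of the assumption underlying lattice-based fully homomorphic encryption [17, 20, 27]. Without the encrypted key bits, Module-LWE has worst-case lattice hardness [28]. The lattice dimension here is about $m^{1+\gamma}$ and $\log q=m^{\gamma/2+o(1)}$, so standard lattice-reduction estimates give attack time $\exp(m^{1+\gamma/2-o(1)})$.

A2 is stronger and less established. It combines a key cycle of the kind in [26] with a binary-matrix version of sparse LWE [29], and this combination is ours. It includes none of the randomness leakage attacked in [30].

The proofs use three conditions on Algorithm 1, for a fixed key and fixed public data.

**C1: Privacy.** The law of $\tau$ depends on the input circuit only through its value $z$.

**C2: Delivery.** Call $\tau$ *clean* if the root has zero error. For every $z$ this has probability exactly $\alpha$. If $\tau$ is clean, then $D_i(\tau,v_i)=z_i$ for all $i$.

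**C3: Erasure.** If $\tau$ is not clean, then $D_i(\tau,v_i)=\perp$ for all but at most $r$ receivers.

**Proposition 1.** *Let $K\le\Lambda^3$. Algorithm 1 and its decoders run in time $n^{O(1)}$, and each $v_i$ fits in $m$ bits. Cleanliness can be decided in time $n^{O(1)}$ from $(s,z,\tau)$. With probability $1-o(1)$ over the check slots, the output is within total variation $n^{O(1)}e^{-n}$ of a process satisfying C1–C3, with*
$$\log(1/\alpha)=O(m\log m),\qquad r=O(m\log m).$$

The proof is in the Appendix. From now on we fix good check slots. Algorithm 1 is called only $n^{O(1)}$ times, so we may assume that C1–C3 hold exactly.

### 4.3 Theoretical Guarantees

Give a run of Algorithm 2 the hidden *flag* $\xi=1$ if it reaches Step 3 and the transcript is clean, and $\xi=0$ otherwise. The next result shows that the background hides the failed transmissions.

**Proposition 2.** *Let $P$ be the law of $(\xi,x)$. Let $P^*$ be the law under which $\xi\sim\mathrm{Bernoulli}(\pi)$, with $x\sim U_T$ if $\xi=1$ and $x\sim U$ if $\xi=0$. Then*
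$$\mathrm{KL}(P\|P^*)\le2\cdot4^r\pi^2/\alpha^2=\pi^2n^{o(1)}.$$

*Proof.* Suppose the run reaches Step 2. The string $z$ depends on $f$ only through $f_T$. By C1, the bits $f_j$ with $j\notin T$ are independent of $(f_T,\tau)$. Hence the outputs outside $T$ are uniform, and independent of $x_T$ and of cleanliness.

If $\tau$ is clean, C2 gives $x_j=1$ on $T$. If it is not, C3 shows that all but at most $r$ coordinates of $x_T$ are fresh uniform bits. Thus $x$ has law $\alpha U_T+Q$, where $Q$ is the contribution of unclean transcripts. It has mass $1-\alpha$ and satisfies $0\le Q\le2^rU$.

Put $\theta=\pi/\alpha$. On $\{\xi=1\}$, both $P$ and $P^*$ equal $\pi U_T$. On $\{\xi=0\}$ they equal $(1-\theta)U+\theta Q$ and $(1-\pi)U$ respectively. The difference is $\theta(Q-(1-\alpha)U)$, whose density with respect to $U$ is at most $\theta2^r$ in absolute value. Therefore
$$\mathrm{KL}(P\|P^*)\le\chi^2(P\|P^*)\le\theta^24^r/(1-\pi)\le 2\theta^24^r.\qquad∎$$

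**Theorem 1.** *Fix $\beta\in(1/2,1)$ and $\varepsilon>0$. Let $\pi=n^{-\beta}$, $n^{1/\log\log n}\le d\le n^{O(1)}$ and $0<\Delta\le\Lambda$. Given a test that detects the cluster in (1) with advantage $\varepsilon$, one can recover $s$ with probability $1-o(1)$, using time $n^{O(1)}$ and $(\log n)^{O(1)}$ calls to the test.*

*Consequently, no polynomial-time test has advantage $\varepsilon$ for all large $n$ if A1 holds and $\Delta\le\Lambda_1$, or if A2 holds and $\Delta\le\Lambda_2$.*

*Proof.* Set $K=\lceil25\Delta^2\log n\rceil\le\Lambda^3$ and $\eta=\Delta/\sqrt K$. There are $K2^m\le4^m\le d$ labels, so we can label $d$ columns using every label at least once.

Fix a key bit $\omega$. If $\omega=1$, let $T$ contain the first column carrying each true label. If $\omega=0$, let $T=\varnothing$. We can write down a circuit for $T$.

Run Algorithm 2 independently $n$ times. By Proposition 2, the total divergence from $n$ draws of $P^*$ is at most $n^{1-2\beta+o(1)}=o(1)$. By Pinsker's inequality, the total variation distance is also $o(1)$.

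Next we convert bits to Gaussians. Let $\nu_1$ be $\mathcal N(\eta,1)$ conditioned on $(-\infty,1/(2\eta)]$. Since $\eta^{-2}\ge25\log n$, the discarded mass is at most
$$\exp\!\left(\tfrac12-\tfrac1{8\eta^2}\right)\le n^{-3}.$$
The density of $\nu_1$ with respect to $\mathcal N(0,1)$ is at most $e^{1/2}/(1-n^{-3})\le2$. So $\nu_0=2\mathcal N(0,1)-\nu_1$ is a probability measure.

Replace each output bit $u$ by a draw from $\nu_u$. A uniform bit becomes exactly $\mathcal N(0,1)$. Up to a further total variation $Kn^{-2}=o(1)$, we obtain the $\mathbf y_j$ of (1) with $\boldsymbol\mu=\eta\mathbf 1_T$. Apply one uniformly random rotation to all observations.

The resulting data set is within $o(1)$ of the planted law if $\omega=1$, and of the null law if $\omega=0$. Run the test on $m$ independent such data sets. Compare its acceptance frequency with its frequencies on $m$ directly simulated data sets of each kind. By Hoeffding's inequality, this determines $\omega$ with error probability $e^{-\Omega(m)}$. Repeat for all $b=m^{O(1)}$ key bits.

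The last statement follows from $n^{O(1)}=\exp(O(m\log^2m))$, taking $n=\lceil\exp(m\log^2m)\rceil$ for each $m$. ∎

The circuit for $T$ may also depend on the flags of earlier observations. This lets us grow a clique one vertex at a time.

**Theorem 2.** *Let $K\le\Lambda$ and fix $\varepsilon>0$. Suppose a test distinguishes, with advantage $\varepsilon$, the graph $G(n,1/2)$ from $G(n,1/2)$ with a clique planted on $K$ random vertices. Then $s$ can be recovered as in Theorem 1.*

*Consequently, no polynomial-time test does this for all large $n$ if A1 holds and $K\le\Lambda_1$, or if A2 holds and $K\le\Lambda_2$. In particular, A1 covers $K=\lceil(\log n)^C\rceil$ for every constant $C$.*

*Proof.* Assign the labels cyclically to the vertices, so that each label appears $n^{1-o(1)}$ times. Fix a key bit $\omega$ and put $\pi=n^{-2/3}$. We process the vertices in order and maintain a hidden set $W$, initially empty.

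Call vertex $u$ *eligible* if $\omega=1$, its label is true, and that label does not yet occur in $W$. Generate the edges from $u$ to earlier vertices by Algorithm 2, with those vertices as columns. Use $T=W$ if $u$ is eligible and $T=\varnothing$ otherwise. Add $u$ to $W$ if it is eligible and its flag is $1$.

The set $W$ is always admissible. A circuit containing the earlier coins and transcripts can recompute, from the key, each earlier $T$, $z$ and flag in turn. So we hold a circuit for every $T$.

Given the whole past, the flag and edges of $u$ satisfy Proposition 2. The ideal law $P^*$ depends on the past only through the earlier flags. By convexity and the chain rule for divergence, the joint law of all flags and edges has divergence at most $n\pi^2n^{o(1)}=o(1)$ from the ideal process.

In the ideal process the flags are independent $\mathrm{Bernoulli}(\pi)$ variables. Given the flags, the final set $W$ is a clique and all other edges are independent fair coins. If $\omega=0$, then $W$ is empty. If $\omega=1$, then $|W|=K$ except with probability $K\exp(-n^{1/3-o(1)})$.

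After a random permutation of the vertices, the graph is therefore within $o(1)$ of the null or the planted law, according to $\omega$. We finish as in Theorem 1. ∎

To compare Theorem 1 with what can be achieved, we record three elementary upper bounds. They are proved in the Appendix.

**Proposition 3.** *Suppose $\log n=o(\Delta^2)$ and $\Delta^2=o(d)$. Given $\Delta$ and the $\mathbf x_j$, all observations can be labelled correctly with probability $1-o(1)$:*

*(a) by exhaustive search, if $\pi n\ge d$;*

*(b) in time $O(nd)$, if $\pi^2n\ge d$;*

*(c) in time $O(n^2d)$, if $\pi n\to\infty$ and $d\log n=o(\Delta^4)$.*

As in [1], we score an estimate $\hat I$ of the set $I$ of positives by its F-measure, $2|\hat I\cap I|/(|\hat I|+|I|)$.

**Corollary 1.** *Let $d=\lceil n^{1/\log\log n}\rceil$ and $\pi=n^{-\beta}$ with $0<\beta<1$. Assume A1 and $\log n\le\Delta\le\Lambda_1$, or A2 and $\log n\le\Delta\le\Lambda_2$. Then:*

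- *exact clustering is statistically possible for every such $\beta$;*
- *it is possible in linear time if $\beta<1/2$;*
- *if $\beta>1/2$ and $\varepsilon>0$, no polynomial-time algorithm attains F-measure at least $\varepsilon$ with probability at least $\varepsilon$ for all large $n$.*

*Proof.* The first two claims follow from Proposition 3. For the third, run the algorithm and accept if $|\hat I|\ge\varepsilon\pi n/4$ and the average of the $\mathbf y_j$ over $\hat I$ has norm at least $\varepsilon\Delta/4$.

For a fixed set of $h$ indices, the average of the $\mathbf g_j$ has norm greater than $\sqrt{d/h}+2\sqrt{\log n}$ with probability at most $n^{-2h}$. There are at most $n^h$ such sets. Since $d\le\pi n$, with probability $1-o(1)$ every such average with $h\ge\varepsilon\pi n/4$ has norm $o(\Delta)$. So under the null the test accepts with probability $o(1)$.

Under the planted law, $|I|\ge\pi n/2$ with probability $1-o(1)$. F-measure at least $\varepsilon$ implies $|\hat I\cap I|\ge\frac\varepsilon2\max(|\hat I|,|I|)$. Then $\hat I$ is large enough, and its average has norm at least $\varepsilon\Delta/2-o(\Delta)$. The test has advantage $\varepsilon-o(1)$, contradicting Theorem 1. ∎

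### 4.4 Computational Complexity

A test running in time $\mathcal T$ gives key recovery in time $n^{O(1)}+\mathcal T(\log n)^{O(1)}$. If key recovery requires the time $\exp(m^{1+\gamma/2-o(1)})$ suggested by lattice reduction, both detection problems therefore require time $n^{(\log n)^{\gamma/2-o(1)}}$. For planted clique only a quasi-polynomial bound is possible, since a clique of size $3\log_2n$ can be sought in time $n^{O(\log n)}$.

## 5 Conclusion and Future Work

Under circular security of Module-LWE, a uniform background squares the sample size needed for efficient clustering, even for clusters far more separated than exact recovery requires. The same argument bases planted clique hardness, beyond every polylogarithmic size, on an assumption from homomorphic encryption.

Two questions remain. The first is whether circularity can be removed. The second is whether one can reach $\Delta=d^{1/4-\varepsilon}$, or cliques of polynomial size. This appears to need a different kind of reduction. Ours can produce any polynomial number of observations with the same $\boldsymbol\mu$, and at separation $n^{\Omega(1)}$ list decoding [4] would then locate $\boldsymbol\mu$ in polynomial time.

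## Appendix A: Proofs

**Lemma 1.** *There is $B_1=m^{O(1)}$ such that the following can be computed deterministically from the bootstrapping key, in time $n^{O(1)}$ and with error at most $B_1$:*

*(a) a bit ciphertext for $\omega$, given a circuit for $\omega$;*

*(b) an encryption of $\omega z$, given a bit ciphertext for $\omega$ and a known $z\in R_q$.*

*Proof.* The *phase* $\varphi(a,y)=y-\langle a,s\rangle$ is $R$-linear. Expand $y=\sum_h2^hy_h$ and $a_j=\sum_h2^ha_{jh}$ in polynomials with binary coefficients. For a key bit $\omega$, let $G_{h0}$ and $G_{hj}$ be the given encryptions of $2^h\omega$ and $2^h\omega s_j$. Then
$$\omega\boxdot(a,y):=\sum_hy_hG_{h0}-\sum_{j,h}a_{jh}G_{hj}$$
has phase $\omega\varphi(a,y)$ plus an error of size at most $B'=(k+1)\lceil\log_2q\rceil mB_0$. Hence $c_0+\omega\boxdot(c_1-c_0)$ has the phase of $c_\omega$, plus an error of size at most $B'$.

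Consider a layered branching program that reads key bits and has terminal values in $R_q$. Give a terminal with value $z$ the ciphertext $(0,z)$, and apply the selection above at each node, working backwards. At the start node we get an encryption of the program's value. Its error is at most $B'$ times the length, whatever the width.

The constant coefficient of the phase of a known ciphertext is a known affine function of the key bits modulo $q$. A bit ciphertext can therefore be decrypted by a program of length $b$ and width $q$. This proves (b).

Any function of two encrypted bits has a program of length $2b$ and width $2q$. Put $B_1=2bB'$, which is less than $q/8$ because $q\ge2^L$. Evaluating a circuit gate by gate now proves (a). The time bound holds because $q=n^{o(1)}$. ∎

Put $B=m\lceil\log_2q\rceil B_1+B_0$ and $\alpha=(2B+1)^{-m}$. For large $n$ we have $2B<q/8$. We define three operations.

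- To *rerandomize* a ciphertext, add an oracle encryption of zero, and add $(0,e')$ with $e'$ uniform on $\{-B,\dots,B\}^m$.
- To *wash* a bit ciphertext, repeat the following $\lceil n/\alpha\rceil$ times: apply Lemma 1(b) with $z=\lfloor q/2\rfloor$, then rerandomize.
- To compute $\mathrm{Enc}$ from a circuit for $z\in R_q$, obtain and wash a bit ciphertext for each binary digit of each coefficient of $z$. Multiply each digit by its place value $2^hX^j$ using Lemma 1(b), add the results, and rerandomize.

**Lemma 2.** *A washed bit ciphertext for $\omega$ is within total variation $e^{-n}$ of a law $\mathcal W_\omega$ that does not depend on the starting ciphertext. Washed ciphertexts and outputs of $\mathrm{Enc}$ have error at most $2B$. Given everything before its last rerandomization, $\mathrm{Enc}$ has zero error with probability exactly $\alpha$.*

*Proof.* In each rerandomization, the error before adding $e'$ has size at most $B$. So the final error has size at most $2B$, and exactly one value of $e'$ makes it zero. This has probability $\alpha$ regardless of the oracle's answer. Conditional on it, $a$ is uniform.

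Thus one washing step is a Markov kernel on bit ciphertexts for $\omega$ that dominates $\alpha$ times a fixed probability measure. Two chains can be coupled to meet with probability at least $\alpha$ at each step. After $\lceil n/\alpha\rceil$ steps they differ with probability at most $e^{-n}$. Take $\mathcal W_\omega$ to be the law reached from $(0,\omega\lfloor q/2\rfloor)$. ∎

**Lemma 3.** *Every $e\in R$ of size at most $2B$ has a table $\mathrm{Tab}(e)$, computable in time $m^{O(1)}$, with a fixed length of at most $m^{1+\gamma/4}$ bits. Each $e^\sigma$ can be computed efficiently from $\lambda=(\log m)^{O(1)}$ of its bits, at positions depending only on $\sigma$.*

*Proof.* Let $u=\lfloor\gamma\log m/(16\log\log m)\rfloor$ and $H=\lceil m^{1/u}\rceil=(\log m)^{O(1)}$. Writing exponents in base $H$ gives an integer polynomial $E$ in $u$ variables, of individual degrees below $H$, with
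$$e(X)=E(X,X^H,\dots,X^{H^{u-1}}).$$

For $\sigma=(p,\zeta)$, let $\boldsymbol\zeta\in\{0,\dots,p-1\}^u$ list the residues of the $\zeta^{H^j}$. Then $e^\sigma=E(\boldsymbol\zeta)\bmod p$, and $|E(\boldsymbol\zeta)|\le2Bm\,p^{uH}$.

By Chebyshev's estimate, there is $M=O(uH\log m)$ such that the product of the primes up to $M$ exceeds twice this bound for every slot. For large $m$ we have $M\le m^{1/u}\log^3m$.

The table stores $E(x)\bmod\ell$ for every prime $\ell\le M$ and every $x\in\mathbb F_\ell^u$. Its length is at most
$$M^{u+2}\le m(\log m)^{3u}M^2\le m^{1+3\gamma/16+o(1)}.$$
For each $\ell$, read the entry at $\boldsymbol\zeta\bmod\ell$. These entries total at most $M^2$ bits. They determine the integer $E(\boldsymbol\zeta)$ by the Chinese remainder theorem, and hence $e^\sigma$. ∎

**Lemma 4.** *Let $r=\lceil m\log_2(8B+2)\rceil$. With probability at least $1-3\cdot2^{-m}$ over the check slots, the following holds. For every nonzero $e\in R$ of size at most $2B$, at most $r$ receivers have $e^\sigma=0$ on all their check slots.*

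*Proof.* Since $X^m+1$ is irreducible, $R/eR$ is finite. Its size is the product of $|e(\zeta)|$ over the complex roots $\zeta$, which is at most $(2Bm)^m$. This ring maps onto the product of the fields of the slots where $e$ vanishes. Each of these fields has more than $2m$ elements, so there are $O(m)$ such slots. Since $L\to\infty$, they include at most half of the check slots.

The receivers therefore pass their checks independently, each with probability at most $1/K$. If $Y$ of them pass, then $\mathbb E\,2^Y\le(1+1/K)^K\le3$, so $\mathbb P(Y>r)\le3\cdot2^{-r}$. A union bound over at most $(4B+1)^m$ errors completes the proof. ∎

**Lemma 5.** *Let $K\le2^t$, and suppose we have both public keys and a circuit for $z\in\{0,1\}^K$. From washed bit ciphertexts for $z$, one can compute a vector $\mathbf c$ and a circuit for a hint of $O(S\log t)$ bits. Both depend on the input circuit only through those ciphertexts. Each $z_i$ can be computed from $\mathbf c$ and $O(t\log t)$ hint bits, at positions depending only on $i$ and $A$.*

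*Proof.* Pad $z$ with zeros to length $2^t$. The washed ciphertexts give known integers $w_{ij}$ with
$$w_{i0}+\sum_{j=1}^bw_{ij}s_{[j]}\equiv z_i\lfloor q/2\rfloor+O(B)\pmod q.$$
Round $q'w_{ij}/q$ to an integer $w'_{ij}$ modulo $q'$. Then, uniformly in $i$,
$$w'_{i0}+\sum_jw'_{ij}s_{[j]}\equiv z_iq'/2+o(q')\pmod{q'}.$$

Write $w'_{ij}=\sum_h2^hx_{ijh}$ in binary, and set
$$\mathbf c=(w'_{i0})_i+\sum_{i,j,h}x_{ijh}\mathbf c_{ijh},\qquad\rho=\sum_{i,j,h}x_{ijh}\rho_{ijh}\bmod q'.$$
The added errors total at most $2^t\cdot b\cdot2t\cdot B_0=o(q')$ in each coordinate. Hence
$$\mathbf c\equiv A\rho+zq'/2+o(q')\pmod{q'}.$$

The hint consists of the leading $\lceil\log_2(8t)\rceil$ bits of each coordinate of $\rho$. A circuit computes it by decrypting the $\rho_{ijh}$. The $t$ coordinates selected by row $i$ of $A$ give $(A\rho)_i$ to within $q'/8$, which determines $z_i$. ∎

**Proof of Proposition 1.**

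*Number of levels.* If $z$ has $N>mL/2$ bits, one pass through Step 2 leaves at most
$$\lceil N/(mL)\rceil\,m^{1+\gamma/4}\le2Nm^{\gamma/4}/L\le Nm^{-\gamma/4}$$
bits. Starting from length $N$, there are therefore $J\le1+4\log N/(\gamma\log m)$ passes. Each pass appends $n^{O(1)}$ gates to the circuit, so the running time is polynomial. Given $(s,z,\tau)$, the same computation yields all intermediate strings and the root error, and so decides cleanliness.

*Length of $v_i$.* By (2) and Lemma 3, a bit at one level is determined by the transcript, one key slot and $\lambda$ bits of the next level. It therefore needs at most $1+\lambda+\dots+\lambda^J\le2\lambda^J$ key slots, at fixed positions. Each key slot takes $O(k\log m)=m^{\gamma+o(1)}$ bits.

Without the switching key, $N=K\le\Lambda_1^3$, so $\log N\le4c\log^2m/\log\log m$. If $c$ is small enough, then $\lambda^J\le m^{1/2}$. Including the check slots, $v_i$ has at most $m^{3/4+o(1)}\le m$ bits.

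With the switching key, $K\le\Lambda_2^3\le2^t$, because $m=(\log n)^{1-o(1)}$. After Step 1 the length is $m^{O(1)}$, so $J=O(1)$. A receiver needs
$$O(t\log t)\lambda^J+\lceil\log_2K\rceil=m^{1-2\gamma+o(1)}$$
key slots. So $v_i$ has $m^{1-\gamma+o(1)}\le m$ bits.

*The conditions.* Replace each washed bit ciphertext by an independent draw from the corresponding $\mathcal W_\omega$. By Lemma 2, this changes the law by at most $n^{O(1)}e^{-n}$.

In the modified process, the law of the ciphertexts at each level depends only on that level's string. The next string is determined by that string, those ciphertexts and the key. Induction over the levels gives C1.

The root has zero error with probability exactly $\alpha$ by Lemma 2. In that case all checks pass and the root bits are read correctly. Equation (2) and Lemmas 3 and 5 then give correct decoding at every earlier level. This is C2.

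If the root has error $e\ne0$, a receiver using $v_i$ reads $e^\sigma$ in each of its check slots. Lemma 4 gives C3. Finally, $B=m^{O(1)}$ gives the stated bounds on $\alpha$ and $r$. ∎

**Proof of Proposition 3.** With probability $1-o(1)$, we have $\|\mathbf y_j\|=(1+o(1))\sqrt d$ uniformly in $j$.

For (a) and (b), split the sample in half. It suffices to find, from each half, a unit vector $\mathbf w$ with $\langle\mathbf w,\boldsymbol\mu\rangle\ge\Delta/4$. On the other half, all $|\langle\mathbf w,\mathbf g_j\rangle|$ are at most $2\sqrt{\log n}=o(\Delta)$ with probability $1-o(1)$. Thresholding $\langle\mathbf w,\mathbf x_j\rangle$ at $\Delta/8$ then makes no mistakes.

(a) Take a $1/4$-net of the unit sphere with at most $9^d$ points. Choose the net point that maximizes the number of $j$ with $\langle\mathbf w,\mathbf x_j\rangle\ge\Delta/2$. With probability $1-o(1)$, the net point closest to $\boldsymbol\mu/\Delta$ counts all positives in the half, and there are at least $\pi n/4$ of them.

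If $\langle\mathbf w,\boldsymbol\mu\rangle<\Delta/4$, every counted point has $\langle\mathbf w,\mathbf g_j\rangle\ge\Delta/5$. This event has probability at most $n^{-2}$ for each $j$. The probability that some net point has at least $\pi n/4$ such indices is at most $9^dn^{-\pi n/4}=o(1)$.

(b) By symmetry, $\mathbb E\mathbf x_j$ is a multiple of $\boldsymbol\mu$. The ratio $\|\mathbf y_j\|/\sqrt d$ lies in $[0.9,1.1]$ except with probability $e^{-\Omega(d)}$, so this multiple is at least $\pi/2$. The mean of half the sample has expected squared error $O(d/n)=o(\pi^2\Delta^2)$. Its direction serves as $\mathbf w$.

(c) With probability $1-o(1)$, we have $\langle\mathbf y_i,\mathbf y_j\rangle=\xi_i\xi_j\Delta^2+O(\sqrt{d\log n})$ for all $i\ne j$, and there are at least two positives. The positives are then exactly the observations having inner product at least $\Delta^2/2$ with another observation. ∎
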